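\documentclass{article}

\usepackage{times}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\X{{\bf X}}
\def\x{{\bf x}}
\def\E{\mathbb{E}}
\def\Zq{\mathbb{Z}}
\def\one{{\bf 1}}
\def\vars{{\it vars}}
\newcommand\de[1]{\underline{#1}}

\title{On Fractional Parameters in Arithmetic Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decomposable and smooth arithmetic circuit can compute a Boolean factor without being deterministic, but to do so non-trivially it needs fractional parameters. We ask whether such parameters can make the circuit smaller, and show that the savings can be exponential. We exhibit Boolean factors over $N$ variables that have circuits of size $O(N)$ whose only fraction is one occurrence of $1/2$, while every circuit with parameters in $\{0,1\}$, and every d-DNNF, has size $2^{\Omega(\sqrt N)}$. Hence, relaxing determinism helps even for uniform distributions, and a polynomial with $0/1$ coefficients can be exponentially harder than its double for constant-free monotone circuits. The proof rests on a rigidity theorem, which forces every small circuit to divide most rows of the factor into prescribed shares. This theorem also gives exponential hierarchies for denominators and for ambiguity.
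\end{abstract}

\section{Introduction}

Arithmetic circuits (ACs) became a tool for probabilistic reasoning through the compilation of Bayesian networks \citep{Darwiche03}. The compiled circuits were deterministic, decomposable and smooth, and they took their parameters from the network. Sum-product networks later dispensed with determinism \citep{PoonD11}. \citet{ChoiD17} identified a benefit and a cost of this step. The benefit is that circuits can become exponentially smaller. The cost is {\em parametric incompleteness}: a circuit for a Boolean factor cannot make use of the relaxation if its parameters are $0$ and $1$, even though these are the only values of the factor. A compiler that wants to exploit the relaxation must then search for new parameters; see also \citet{Darwiche22}.

These two findings concern different factors, and this leaves a question that appears not to have been raised: {\em on a Boolean factor, is there anything for the search to find?} The known separation starts from a function with small DNNFs and no small d-DNNFs \citep{BovaCMS16}. Its circuit counts the ways in which a DNNF accepts an input, so the resulting factor is not Boolean. The succinctness map of \citet{deColnetM21} and the inapproximability result of \citet{LelandC25} likewise control only the support of the small circuit. The recent separation of d-DNNFs from their negations \citep{Arenas26} does not apply either, since its hard function has no small DNNF and is therefore hard with any parameters.

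The corresponding question for matrices suggests that the gain should be limited. There one compares the non-negative rank of a $0/1$ matrix with the number of rectangles needed to partition its ones. \citet{Watson16} separated these quantities exponentially for partial matrices, and by a constant factor for total ones. For total matrices an exponential gap is impossible, as non-negative rank $r$ implies a partition into $r^{O(\log r)}$ rectangles \citep{LovaszS93}.

We show that for circuits the gap is exponential. Our Boolean factor has $N$ variables and is half the sum of five constant-width OBDDs, yet it needs size $2^{\Omega(\sqrt N)}$ under determinism or under integer parameters. We know of no earlier superpolynomial gap of this kind for decomposable circuits. We then show that $1/2$ is the first step of two hierarchies. For every $K\ge 2$, there are Boolean factors that have linear-size circuits with $K$ subcircuits per row, but need exponential size with $K-1$. There are also Boolean factors $f$ for which $c\cdot f$ has small circuits with integer parameters exactly when $K$ divides $c$. All of these results follow from one theorem, which describes how any small circuit for our factors must divide a row among its subcircuits.

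Section~\ref{sec:circuits} fixes our terminology. Section~\ref{sec:patterns} constructs the factors and their small circuits, and Section~\ref{sec:rigidity} proves the rigidity theorem. The separations are drawn in Section~\ref{sec:impact}. Three routine proofs are left to the appendix.

\section{Circuits and Ambiguity}\label{sec:circuits}

We follow the terminology of \citet{ChoiD17}, with all variables binary. A {\em factor} $f(\X)$ assigns a non-negative number to each instantiation $\x$, and is {\em Boolean} if these numbers are $0$ or $1$. An {\em arithmetic circuit} is a rooted DAG of $+$-nodes and $*$-nodes, whose leaves are indicators $\lambda_x$ or non-negative {\em parameters}. Its {\em size} is its number of edges. It {\em computes} $f$ if it evaluates to $f(\x)$ whenever the indicators are set according to an instantiation $\x$ of $\X$. We write $\vars(p)$ for the variables that have an indicator at or below node $p$.

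\begin{definition}
A circuit is \de{decomposable} if the children of each $*$-node have disjoint variables. It is \de{smooth} if its root has variables $\X$ and the children of each $+$-node have equal variables. It is \de{deterministic} if no instantiation $\x$ makes two children of a $+$-node non-zero.
\end{definition}

A {\em complete subcircuit} is formed by descending from the root, keeping one child of each $+$-node and every child of each $*$-node. A node that is reached several times is treated as several copies. The {\em coefficient} of a subcircuit is the product of its parameters. In a decomposable and smooth circuit, the indicators of a complete subcircuit spell out one instantiation $\x$, and we call it an $\x$-subcircuit. The value of the circuit at $\x$ is the sum of the coefficients of its $\x$-subcircuits, and the circuit also computes all marginals of its factor \citep[Lemma~2, Corollary~2, Theorem~1]{ChoiD17}.

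\begin{definition}
Consider a decomposable and smooth circuit. The \de{share} of a set $S$ of complete subcircuits is the factor that maps $\x$ to the total coefficient of the $\x$-subcircuits in $S$. The \de{ambiguity} of the circuit is the maximum, over $\x$, of the number of $\x$-subcircuits with a non-zero coefficient.
\end{definition}

A deterministic circuit has ambiguity at most one \citep[Lemma~5]{ChoiD17}. So does a circuit that has integer parameters and computes a Boolean factor, since two positive integers add up to more than $1$. A lower bound for ambiguity one therefore covers both classes.

\section{Patterns and Their Factors}\label{sec:patterns}

Our construction has two steps. We first find a finite covering problem whose only solution is fractional. We then turn it into a family of factors.

Fix a grid $D=\Zq_{q_1}\times\cdots\times\Zq_{q_k}$, where $k\geq 2$ and all $q_j\ge2$. A {\em line} in direction $j$ is obtained by fixing all coordinates except the $j$-th. A {\em plane} is obtained by fixing all coordinates except two.

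\begin{definition}[Patterns]
A \de{pattern} is a non-empty set $F\subseteq D$. A \de{weighting} assigns a real number $w_L$ to each line $L\subseteq F$, so that the lines through each point of $F$ have total weight $1$. The pattern is \de{rigid} if it contains no plane and has exactly one weighting.
\end{definition}

For a rigid pattern and a point $z\in D$, let $w_j(z)$ be the weight of the line through $z$ in direction $j$, or $0$ if this line is not contained in $F$.

\begin{lemma}\label{lem:pattern}
For every $K\ge2$ there is a rigid pattern $F_K$ whose weights lie in $\{1/K,\,1-1/K\}$, and which has a point that lies on $K$ lines of weight $1/K$.
\end{lemma}

\begin{proof}
Let $M=\{1,\ldots,2K\}$. Index the splits of $M$ into two halves of size $K$ by $\pi\in\Zq_q$, where $q=\binom{2K-1}{K-1}$. A {\em star pair} of $\pi$ consists of the least element of a half and another element of that half. We write the points of $D=\Zq_q\times\Zq_2^{2K}$ as $(\pi,Y)$ with $Y\subseteq M$, and let
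\[
F_K=\{(\pi,Y) : |Y|=1, \text{ or $Y$ is a star pair of $\pi$}\}.
\]
Any two elements of $M$ are separated by some split. Hence, $\Zq_q\times\{Y\}$ is contained in $F_K$ exactly when $Y$ is a singleton. Every other line in $F_K$ joins a star pair to one of its two singletons, with $\pi$ fixed. A plane in which $\pi$ is fixed involves sets of three different sizes. A plane in which $\pi$ varies contains lines $\Zq_q\times\{Y\}$ for sets of two different sizes. So $F_K$ contains no plane.

Let $u_i$ be the weight of the line $\Zq_q\times\{\{i\}\}$. Consider a half $I$ of a split $\pi$, its least element $i_0$, and $i\in I\setminus\{i_0\}$. The equation at $(\pi,\{i\})$ says that the line from $\{i\}$ to $\{i_0,i\}$ has weight $1-u_i$. The equation at $(\pi,\{i_0,i\})$ then says that the line from $\{i_0\}$ to $\{i_0,i\}$ has weight $u_i$. The equation at $(\pi,\{i_0\})$ becomes $\sum_{i\in I}u_i=1$, and there are no other equations. Every $K$-subset of $M$ is a half, so the unique solution has $u_i=1/K$ for all $i$. The point $(\pi,\{i_0\})$ is the required one.
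\end{proof}

For example, $F_2$ has $18$ points in $\Zq_3\times\Zq_2^4$. It contains $16$ lines, and each of its points lies on exactly two of them. The only way to weight these lines is to give $1/2$ to each.

The second step uses expanders. We call a regular graph an {\em $\eta$-expander} if its adjacency matrix, divided by the degree, has second largest eigenvalue at most $\eta$. For each $\eta>0$ there are infinitely many $\eta$-expanders of some fixed degree \citep{LPS88}. A complete graph is an $\eta$-expander for every $\eta>0$.

\begin{definition}[Factor of a Pattern]\label{def:factor}
Let $F\subseteq D$ be a pattern, and let $H$ be a $\Delta$-regular graph on $n$ vertices, called \de{hubs}. Replace each edge of $H$ by a path of $k$ \de{links}, colored $1,\ldots,k$. Give each link two \de{blocks} of $n$ variables, one at each end. Give each vertex, whether a hub or not, one \de{check variable}. The \de{cell} of a vertex consists of its check variable and the blocks at that vertex.

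An instantiation $\x$ is \de{valid} if every cell has even parity. Its \de{signature} $\sigma(\x)\in D$ has coordinates
\[
\sigma_j(\x)=\sum_{\text{links $\ell$ of color $j$}}\langle a_\ell,b_\ell\rangle \bmod q_j,
\]
where $a_\ell,b_\ell\in\{0,1\}^n$ are the values of the two blocks of $\ell$. The Boolean factor $f_{F,H}$ is $1$ exactly on the valid instantiations whose signature is in $F$.
\end{definition}

From now on, constants hidden in asymptotic notation may depend on the pattern. The factor $f_{F,H}$ has $N=\Theta(\Delta n^2)$ variables. The next lemma says that a small circuit can track all coordinates of the signature but one.\footnote{\citet{Arenas26} also color the edges of an expander so that ignoring one color leaves a small OBDD. Their lower bound is on the number of rectangles in a cover. Our factors have small covers, so they need a different argument.}

\begin{lemma}\label{lem:upper}
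If $T\subseteq D$ is a union of lines in one direction, then $f_{T,H}$ has an OBDD of width $O(1)$. It also has a deterministic, decomposable and smooth circuit of size $O(N)$ with parameters in $\{0,1\}$.
\end{lemma}

\begin{proof}
Let $j$ be the direction, so that $\sigma_j$ is irrelevant. After deleting the links of color $j$, each component consists of a hub with $\Delta$ paths attached, possibly of length zero. We read one component at a time, starting with the check variable of its hub and then walking outward along each path. On each link we read the two blocks in interleaved order, followed by the check variable of the far end. At the last vertex of the path, we read its block of the deleted link.

It suffices to remember the partial sums of $\sigma_i$ for $i\ne j$, the last bit read, and the parities of three cells: those of the hub and of the two ends of the current link. We move to a rejecting state if a finished cell is odd. This gives an OBDD of width at most $16|D|+1$ that reads every variable on every path. Replace each node that tests $X$, with children $p_1$ and $p_0$, by $\lambda_x*p_1+\lambda_{\bar x}*p_0$.
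\end{proof}

A non-negative weighting of $F$ now gives a linear-size circuit, namely
\begin{equation}\label{eq:upper}
f_{F,H}=\sum_{L\subseteq F}w_L\, f_{L,H}.
\end{equation}
In this circuit, the lines in direction $j$ contribute $w_j(\sigma(\x))$ to each valid row $\x$.

\section{Rigidity}\label{sec:rigidity}

We now show that every small circuit divides most rows in nearly the same way as~\eqref{eq:upper}. Unless stated otherwise, expectations are over a uniformly random valid instantiation. Equivalently, the blocks are uniform and independent, and they determine the check variables.

\begin{theorem}[Rigidity]\label{theo:rigidity}
For each rigid pattern $F$ there is a constant $C$, and for each $\eta\in(0,1/8]$ there are $\beta>0$ and $n_0$, such that the following holds. Let $H$ be an $\eta$-expander on $n\ge n_0$ vertices and let $f=f_{F,H}$. Consider a decomposable and smooth circuit of size at most $2^{\beta n}$ that computes a factor $g$, where $g\le f$ everywhere and $\E[f-g]\le\eta$. Then the circuit has $k$ disjoint sets of complete subcircuits whose shares $g_1,\ldots,g_k$ satisfy
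\[
\E\big[(g_j(\x)-w_j(\sigma(\x)))^2\big]\le C\eta \qquad (j=1,\ldots,k).
\]
\end{theorem}

It matters that the square is inside the expectation. Standard lifting arguments, such as that of \citet{GoosLMWZ16}, describe the {\em average} of a rectangle over the inputs with a given signature. Averages cannot tell a share that is always $1/2$ from one that is $1$ on half of the rows and $0$ on the rest, and a deterministic circuit would produce the latter.

The proof has three stages. We write the circuit as a sum of products, and show that each significant product is oblivious to exactly one coordinate of the signature. We then fix all blocks except those of one random link per color, which puts most products into a tensor form. This form lets us move the shares for different signatures into one Hilbert space, where we solve the equations of the pattern with vectors as unknowns.

The first two lemmas are standard in kind, and are proved in the appendix. One iterates the usual decomposition of a monotone circuit \citep{Valiant80,BovaCMS16}. The other is the discrepancy bound for inner products \citep{ChorG88}.

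\begin{lemma}\label{lem:products}
Consider a decomposable and smooth circuit of size $s\ge2$, with $n$ of its variables marked, and an integer $\tau\ge1$. Its complete subcircuits can be partitioned into at most $s^{2n/\tau}$ sets, each with a share of the form $R=\prod_i R_i(\X_i)$. Here the $R_i$ are factors, and the parts $\X_i$ form a partition of $\X$, which may depend on the set, with at most $\tau$ marked variables in each part.
\end{lemma}

Call a function on $\{0,1\}^n\times\{0,1\}^n$ {\em rectangular} if it equals $\phi'(a)\phi''(b)$, where $\phi'$ and $\phi''$ take values in $[0,1]$. Note that if a product of factors over disjoint variables is bounded by $1$, we can rescale so that each factor is bounded by $1$.

\begin{lemma}\label{lem:ip}
There is $\gamma>0$, depending only on $D$, such that for every $q\in\{q_1,\ldots,q_k\}$, every $c\in\Zq_q$, every rectangular $\phi$, and uniform $(a,b)$,
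\[
\Big|\,\E\big[\phi(a,b)\,\one\{\langle a,b\rangle\equiv c \bmod q\}\big]-\tfrac1q\,\E[\phi(a,b)]\,\Big|\le 2^{-\gamma n}.
\]
\end{lemma}

Taking $\phi=1$ shows that, for large $n$,
\begin{equation}\label{eq:fiber}
\Pr[\sigma=z]\ge \frac{1}{2|D|}\quad\text{for all } z\in D.
\end{equation}
This remains true if we fix all blocks except those of one link of each color.

For the rest of the proof, fix $F,\eta,H$ and a circuit as in Theorem~\ref{theo:rigidity}, with
\[
\delta=\min\{\eta,\gamma/10\},\qquad \beta=\eta\delta/8 .
\]
We assume that $n$ is large in terms of $F$ and $\eta$. Mark the check variables of the hubs, and apply Lemma~\ref{lem:products} with $\tau=\lfloor\eta n\rfloor\ge\eta n/2$. This writes $g$ as a sum of
\[
m\le 2^{4\beta n/\eta}=2^{\delta n/2}
\]
products $R$, each with its own partition and each satisfying $0\le R\le f$. Call $R$ {\em heavy} if $\E[R]\ge2^{-\delta n}$. The remaining products have total expectation at most $2^{-\delta n/2}$.

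\begin{definition}
Fix a product and its partition. A cell is \de{broken} if it meets more than one part. A link is \de{cut} if its two end cells are unbroken and lie in different parts. An edge of $H$ is \de{intact} if no cell on its path is broken, including those of its hubs. It is \de{crossing} if the check variables of its hubs lie in different parts.
\end{definition}

The parity constraints are there to make broken cells expensive, as in lower bounds for Tseitin formulas \citep{deColnetM21b}. A heavy product must then separate the hubs by cutting links, and it can afford this in only one color.

\begin{lemma}\label{lem:color}
Let $R$ be heavy.
\begin{itemize}
\item[(a)] A uniformly random edge of $H$ is intact with probability at least $1-2\eta$, and crossing with probability at least $1-2\eta$.
\item[(b)] Some link is cut, and all cut links have the same color.
\end{itemize}
\end{lemma}

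\begin{proof}
The support of $R$ is a Cartesian product over the parts, and contains only valid instantiations. For each broken cell, choose a part that meets it. The parity of their intersection is constant on the support, since we can vary that part alone and the cell stays even. In a random valid instantiation, the cells are independent, and a non-empty proper subset of a cell has uniform parity. Hence, $b$ broken cells imply $\E[R]\le2^{-b}$, so at most $\delta n\le\eta n$ cells are broken. Each lies on at most $\Delta$ of the $\Delta n/2$ paths, which proves the first claim of~(a).

Let $W$ be the normalized adjacency matrix of $H$, and let $P$ range over the sets of hubs induced by the parts. Since $|P|\le\eta n$, the fraction of edges that are not crossing is
\[
\frac1n\sum_P \one_P^{\top}W\one_P\le\frac1n\sum_P\Big(\frac{|P|^2}{n}+\eta|P|\Big)\le2\eta .
\]

As $4\eta<1$, some edge is both intact and crossing, and its path contains a cut link. Now let $p(z)=\E[R\cdot\one\{\sigma=z\}]$, and consider a cut link of color $j$. Fix all blocks except the blocks $a,b$ of this link. One end cell then depends only on $a$, the other only on $b$, and all other cells are fixed. So $R$ is rectangular in $(a,b)$, the coordinate $\sigma_j$ is $\langle a,b\rangle$ plus a constant, and the other coordinates are constant. Applying Lemma~\ref{lem:ip} and averaging over the fixed blocks, we get $|p(z)-p(z')|\le2\cdot2^{-\gamma n}$ whenever $z$ and $z'$ differ only in coordinate $j$.

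Some point $z$ has $p(z)\ge2^{-\delta n}/|D|>4\cdot2^{-\gamma n}$. If links of two colors were cut, $p$ would be positive on a whole plane through $z$. Since $R\le f$, this plane would lie in $F$, contrary to rigidity.
\end{proof}

We call the color in~(b) the {\em color of $R$}, and define $g_j$ as the sum of the heavy products of color $j$. These are the shares of disjoint sets of complete subcircuits.

A {\em test} chooses edges $e_1,\ldots,e_k$ of $H$ uniformly and independently, and selects the link $\ell_j$ of color $j$ on the path of $e_j$. It {\em isolates} a heavy product of color $j$ if $\ell_j$ is cut, and the two parts that contain the end cells of $\ell_j$ meet no end cell of any $\ell_i$ with $i\ne j$.

\begin{lemma}\label{lem:isolate}
Each heavy product is isolated with probability at least $1-6k\eta$.
\end{lemma}

\begin{proof}
Let $j$ be the color of the product. Except with probability $2k\eta+2\eta$, all $e_i$ are intact and $e_j$ is crossing. No link on the path of $e_j$ other than $\ell_j$ can be cut. So in this case $\ell_j$ is cut, and its end cells lie in the same two parts as the hubs of $e_j$.

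Now fix intact edges $e_i$ for $i\ne j$. The end cells of their selected links lie in at most $2(k-1)$ parts, which contain the check variables of at most $2(k-1)\eta n$ hubs. The independent edge $e_j$ touches one of these hubs with probability at most $4(k-1)\eta$. The failure probabilities add up to less than $6k\eta$.
\end{proof}

The last lemma lets us compare functions that are defined on disjoint sets of instantiations.\footnote{The underlying fact, that families of vectors with close Gram matrices are nearly related by an isometry, is a form of the theorem of \citet{Uhlmann76}. Local maps of this kind are used in quantum communication lower bounds, e.g., by \citet{JainRS03}.} For a finite set $\Omega$, let $L^2(\Omega)$ be the space of real functions on $\Omega$, with the inner product given by the uniform distribution. A {\em contraction} is a linear map of operator norm at most $1$.

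\begin{lemma}\label{lem:transport}
Let $q\in\{q_1,\ldots,q_k\}$ and $\Omega_c=\{(a,b):\langle a,b\rangle\equiv c \bmod q\}$. Fix $c^*\in\Zq_q$ and rectangular functions $\phi_1,\ldots,\phi_M$. There are contractions $U_c:L^2(\Omega_c)\to L^2(\Omega_{c^*})$, with $U_{c^*}$ the identity, such that for all $c$ and $r$,
\[
\big\|U_c(\phi_r|_{\Omega_c})-\phi_r|_{\Omega_{c^*}}\big\|\le (8qM2^{-\gamma n})^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\Phi_c:\mathbb{R}^M\to L^2(\Omega_c)$ send the $r$-th unit vector to $\phi_r|_{\Omega_c}$, and let $G_c=\Phi_c^{\top}\Phi_c$, where $\top$ denotes the adjoint. The function $\phi_r\phi_{r'}$ is rectangular, and $\Omega_c$ has probability at least $1/(2q)$. Applying Lemma~\ref{lem:ip} to this function and to $1$, we find that $G_c(r,r')$ is within $4q2^{-\gamma n}$ of $\E[\phi_r\phi_{r'}]$. Hence, $\|G_c-G_{c^*}\|\le8qM2^{-\gamma n}$ in operator norm.

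Take polar decompositions $\Phi_c=V_cG_c^{1/2}$, so that $V_c$ is a partial isometry and $V_c^{\top}\Phi_c=G_c^{1/2}$. For $c\ne c^*$, set $U_c=V_{c^*}V_c^{\top}$. Then
\[
U_c\Phi_c-\Phi_{c^*}=V_{c^*}\big(G_c^{1/2}-G_{c^*}^{1/2}\big).
\]
The lemma follows since positive semidefinite matrices satisfy $\|G^{1/2}-G'^{1/2}\|\le\|G-G'\|^{1/2}$ \citep[Theorem~X.1.1]{Bhatia97}.
\end{proof}

We can now put the three stages together.

\begin{proof}[Proof of Theorem~\ref{theo:rigidity}]
Fix a test, and fix values for the blocks of all links other than $\ell_1,\ldots,\ell_k$. A valid instantiation is then determined by $t=(t_1,\ldots,t_k)$, where $t_j$ holds the two blocks of $\ell_j$. The coordinate $\sigma_j$ is the inner product of these two blocks plus a constant. Let $\Omega_{j,c}$ be the set of $t_j$ that give $\sigma_j=c$. The instantiations with signature $z$ form the set $\Omega_z=\prod_j\Omega_{j,z_j}$, and
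\[
L^2(\Omega_z)=L^2(\Omega_{1,z_1})\otimes\cdots\otimes L^2(\Omega_{k,z_k}).
\]
An isolated product of color $j$ has the form
\begin{equation}\label{eq:tensor}
R(t)=\phi_R(t_j)\,\psi_R\big((t_i)_{i\ne j}\big),
\end{equation}
where $\phi_R$ is rectangular and $0\le\psi_R\le1$. Let $h_j$ be the sum of the isolated products of color $j$. The remainder $\rho=f-\sum_jh_j$ takes values in $[0,1]$. Let $d$ be the largest of the norms $\|\rho|_{\Omega_z}\|$. By~\eqref{eq:fiber},
\begin{equation}\label{eq:d}
d^2\le2|D|\,\E_t[\rho^2]\le 2|D|\,\E_t[\rho].
\end{equation}

Fix any $z^*\in D$. For each $j$, apply Lemma~\ref{lem:transport} to the constant $1$ and to the functions $\phi_R$ of the isolated products of color $j$. This gives contractions $U_{j,c}:L^2(\Omega_{j,c})\to L^2(\Omega_{j,z^*_j})$ with error at most
\[
\kappa=\big(8|D|(m+1)2^{-\gamma n}\big)^{1/2}.
\]
The map $U_z=\bigotimes_jU_{j,z_j}$ is a contraction from $L^2(\Omega_z)$ to $L^2(\Omega_{z^*})$, and $U_{z^*}$ is the identity. Define the vectors
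\[
y_{j,z}=U_z(h_j|_{\Omega_z})\in L^2(\Omega_{z^*}).
\]

These vectors have two properties. First, replacing one tensor factor at a time gives $\|U_z\one-\one\|\le k\kappa$. For $z\in F$ we have $\sum_jh_j=1-\rho$ on $\Omega_z$, and so
\begin{equation}\label{eq:sum}
\Big\|\sum_jy_{j,z}-\one\Big\|\le d+k\kappa .
\end{equation}
Second, suppose that $z$ and $z'$ differ only in coordinate $j$. Then $U_z$ and $U_{z'}$ send a product~\eqref{eq:tensor} of color $j$ to $(U_{j,z_j}\phi_R)\otimes\psi'$ and $(U_{j,z'_j}\phi_R)\otimes\psi'$, with the same vector $\psi'$, of norm at most $1$. Both first factors are within $\kappa$ of the restriction of $\phi_R$ to $\Omega_{j,z_j^*}$. Summing over at most $m$ products,
\begin{equation}\label{eq:line}
\|y_{j,z}-y_{j,z'}\|\le2m\kappa .
\end{equation}

For each line $L$ of the grid, in direction $j$, choose a point $z_L\in L$ and put $y_L=y_{j,z_L}$. If $L\not\subseteq F$, choose $z_L\notin F$, so that $y_L=0$ because $h_j\le f$. By~\eqref{eq:sum} and~\eqref{eq:line}, for each $z\in F$ the vector
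\[
r_z=\Big(\sum_{L:\,z\in L\subseteq F}y_L\Big)-\one=\sum_{L:\,z\in L\subseteq F}(y_L-w_L\one)
\]
has norm at most $d+3km\kappa$. The weighting of $F$ is unique, so the incidence matrix between the points and lines of $F$ has a left inverse $B$, which depends only on $F$. Therefore, for each line $L\subseteq F$,
\[
y_L-w_L\one=\sum_{z\in F}B_{L,z}\,r_z ,
\]
which has norm $O(d+m\kappa)$. Recall that $y_{j,z^*}$ is the function $h_j|_{\Omega_{z^*}}$ itself. Applying~\eqref{eq:line} on the line through $z^*$ in direction $j$, whether or not this line is in $F$, gives
\[
\big\|h_j|_{\Omega_{z^*}}-w_j(z^*)\one\big\|=O(d+m\kappa).
\]
This holds for every $z^*$. With~\eqref{eq:d}, we obtain
\begin{equation}\label{eq:local}
\E_t\big[(h_j-w_j(\sigma))^2\big]=O\big(\E_t[\rho]+m^2\kappa^2\big).
\end{equation}

We finally average over the test and the fixed blocks. For each test, the resulting instantiation is uniform among the valid ones. Isolation depends only on the test and the product, and the expectations of all products add up to at most $1$. So Lemma~\ref{lem:isolate} gives $\E[\sum_j(g_j-h_j)]\le6k\eta$, and hence
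\[
\E[\rho]\le\eta+2^{-\delta n/2}+6k\eta .
\]
Moreover, $m^2\kappa^2=O(2^{(3\delta/2-\gamma)n})$ tends to zero. For large $n$, the average of~\eqref{eq:local} is thus $O(\eta)$. Since $g_j$ does not depend on the test and $0\le g_j-h_j\le1$,
\[
\E\big[(g_j-w_j(\sigma))^2\big]\le2\,\E[g_j-h_j]+2\,\E\big[(h_j-w_j(\sigma))^2\big]=O(\eta),
\]
with a constant that depends only on $F$.
\end{proof}

For the lower bounds, a single well-behaved row is enough.

\begin{corollary}\label{cor:row}
In the setting of Theorem~\ref{theo:rigidity}, let $\varepsilon>0$ satisfy $2|D|kC\eta<\varepsilon^2$. For each $z\in D$ there is an instantiation $\x$ with $|g_j(\x)-w_j(z)|<\varepsilon$ for all $j$.
\end{corollary}

\begin{proof}
By~\eqref{eq:fiber}, the expectation of $\sum_j(g_j-w_j(z))^2$ given $\sigma=z$ is at most $2|D|kC\eta$.
\end{proof}

\section{The Power of Fractional Parameters}\label{sec:impact}

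We first count the subcircuits that must contribute to a row. The lower bound allows arbitrary real parameters, and it survives a small one-sided error.

\begin{theorem}[Ambiguity Hierarchy]\label{theo:ambiguity}
For each $K\ge2$, there are $\eta>0$ and an infinite family of Boolean factors $f$, over $N$ variables, such that:
\begin{itemize}
\item[(a)] $f$ has a decomposable and smooth circuit of size $O(N)$ and ambiguity $K$, whose only parameter outside $\{0,1\}$ is one occurrence of $1/K$.
\item[(b)] Every decomposable and smooth circuit for $f$ with ambiguity less than $K$ has size $2^{\Omega(\sqrt N)}$. The same holds for every factor $g\le f$ with $\sum_\x g(\x)\ge(1-\eta)\sum_\x f(\x)$.
\end{itemize}
\end{theorem}

\begin{proof}
Take the pattern $F_K$, and choose $\eta$ so that Corollary~\ref{cor:row} applies with $\varepsilon=1/K$. Let $H$ range over $\eta$-expanders of a fixed degree and let $f=f_{F_K,H}$. Then $N=\Theta(n^2)$.

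For~(a), add $Kw_L$ copies of the circuit of Lemma~\ref{lem:upper} for each line $L\subseteq F_K$, and multiply the sum by $1/K$. This computes $f$ by~\eqref{eq:upper}. All non-zero coefficients equal $1/K$, so each non-zero row has exactly $K$ of them.

For~(b), note that $\E[f-g]\le\eta$, and suppose that a circuit for $g$ has size at most $2^{\beta n}$. Apply Corollary~\ref{cor:row} to a point that lies on $K$ lines of weight $1/K$. These lines have distinct directions, so we get an instantiation $\x$ at which $K$ of the shares $g_j$ are positive. They are shares of disjoint sets, so at least $K$ distinct $\x$-subcircuits have non-zero coefficients.
\end{proof}

The case $K=2$ answers our opening question.

\begin{theorem}[Boolean Separation]\label{theo:separation}
There is an infinite family of Boolean factors $f$, over $N$ variables, such that:
\begin{itemize}
\item[(a)] $f$ is half the sum of five constant-width OBDDs, and has a decomposable and smooth circuit of size $O(N)$ with parameters in $\{0,\frac12,1\}$.
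\item[(b)] A decomposable and smooth circuit for $f$ has size $2^{\Omega(\sqrt N)}$ if it is deterministic, or if its parameters are integers. Every d-DNNF for $f$ has size $2^{\Omega(\sqrt N)}$.
\end{itemize}
\end{theorem}

\begin{proof}
Use the family of Theorem~\ref{theo:ambiguity} for $K=2$. The pattern $F_2$ has five directions and all of its weights are $1/2$. Grouping its lines by direction and applying Lemma~\ref{lem:upper} gives~(a). Both kinds of circuits in~(b) have ambiguity at most one, so Theorem~\ref{theo:ambiguity}(b) applies. A d-DNNF can be smoothed at the cost of a factor $O(N)$ in size \citep{Darwiche01}. Reading its disjunctions as sums and its conjunctions as products then gives a deterministic, decomposable and smooth circuit for $f$.
\end{proof}

Scaling a circuit does not affect determinism. The uniform distribution over the support of $f$ therefore has a linear-size sum-product network, but only exponential-size deterministic ones. So the advantage of relaxing determinism does not depend on the freedom to give different rows different probabilities.

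Theorem~\ref{theo:separation} can also be stated without any reference to circuit properties. Consider the factor polynomial $P=\sum_\x f(\x)\prod_{x\in\x}\lambda_x$. A {\em monotone circuit} for $P$ is any circuit of sums, products and non-negative constants that computes $P$ as a formal polynomial. It is {\em constant-free} if its constants are $0$ and $1$.

\begin{corollary}\label{cor:monotone}
There are multilinear polynomials $P$, with $2N$ variables and $0/1$ coefficients, such that $2P$ has a constant-free monotone circuit of size $O(N)$, while every monotone circuit for $P$ with integer constants has size $2^{\Omega(\sqrt N)}$.
\end{corollary}

Hence, one exact division by two cannot be removed from a monotone computation at subexponential cost.\footnote{The constant $1/2$ also has a special role for circuits with subtraction, where it enters through the completeness proof for the permanent; see \citet{KoiranP11}.} One may still hope that some fixed multiple, such as $2f$ or $6f$, always has a small integer circuit when $f$ has a small circuit. Our last result shows that no multiple has this property, and that every denominator is needed by some Boolean factor.

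\begin{theorem}[Denominator Hierarchy]\label{theo:denominator}
For each $K\ge2$, there is an infinite family of Boolean factors $f$, over $N$ variables, such that the following holds for every fixed integer $c\ge1$. If $K$ divides $c$, then $c\cdot f$ has a decomposable and smooth circuit of size $O(N)$ with parameters in $\{0,1\}$. Otherwise, every decomposable and smooth circuit for $c\cdot f$ with integer parameters has size $2^{\Omega(N^{1/3})}$.
\end{theorem}

\begin{proof}
Let $f=f_{F_K,H}$, where $H$ is the complete graph on $n$ vertices. Then $N=\Theta(n^3)$. As in Theorem~\ref{theo:ambiguity}(a), the factor $K\cdot f$ is a sum of constantly many circuits from Lemma~\ref{lem:upper}, which gives the upper bound.

If $K$ does not divide $c$, every integer multiple of $1/c$ is at distance at least $\varepsilon=1/(cK)$ from $1/K$. Choose $\eta$ so that Corollary~\ref{cor:row} applies with this $\varepsilon$, and recall that $H$ is an $\eta$-expander. Given a circuit for $c\cdot f$ with integer parameters, multiply it by $1/c$. The result computes $f$, and the values of all its shares are multiples of $1/c$. If its size were at most $2^{\beta n}$, Corollary~\ref{cor:row} would give a share with a value at distance less than $\varepsilon$ from $1/K$, which is a contradiction.
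\end{proof}

These results have a direct implication for compilation. Each of our factors is computed by a Boolean circuit of size $O(N)$. Introducing one hidden variable per gate expresses it as the projection of a Markov network of size $O(N)$, whose parameters are all $0$ or $1$. A compiler for this projection that keeps to the model parameters must return a circuit of exponential size, however well it chooses the structure. Adding the single parameter $1/K$ allows linear size. For these models, the search for parameters that \citet{ChoiD17} anticipated can be worth an exponential factor.

We do not know whether the same gap occurs for Boolean Markov networks without hidden variables. We also do not know whether a fixed set such as $\{0,\frac12,1\}$ suffices for all Boolean factors up to polynomial overhead. Theorem~\ref{theo:denominator} does not exclude this, since repeated use of $1/2$ produces denominators that grow with $N$.

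\appendix

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:products}]
Rewrite the circuit so that each $*$-node has two children. This preserves the complete subcircuits and their coefficients, and leaves at most $s$ $*$-nodes. The {\em load} of a node is the number of marked variables in its variable set. Put $T(\nu)=0$ for $\nu\le\tau$, and $T(\nu)=2\nu/\tau-1$ otherwise. We show by induction on $\nu$ that $s^{T(\nu)}$ sets suffice for the circuit rooted at any node $p$ of load $\nu$. If $\nu\le\tau$, we use one set with one part.

Otherwise, walk down from $p$ in a given complete subcircuit. At a $+$-node, follow the chosen child, which has the same load by smoothness. At a $*$-node, move to the first child whose load exceeds $\nu-\tau$, and stop if there is none. Every visited node has load greater than $\nu-\tau\ge1$, so it is not a leaf. The walk thus stops at a $*$-node $p'$, whose children have loads $\nu_1,\nu_2\le\nu-\tau$ with $\nu_1+\nu_2\le\nu$.

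A subcircuit whose walk stops at $p'$ consists of three independent choices: its portion outside the subtree at $p'$, and a complete subcircuit for each child of $p'$. Summing over the first choice gives a factor over $\vars(p)\setminus\vars(p')$, a set with fewer than $\tau$ marked variables. We partition the other two choices by induction. Over all $p'$, this gives at most $\max_{p'}s^{1+T(\nu_1)+T(\nu_2)}$ sets of the required form.

It remains to bound the exponent by $T(\nu)$. If both $\nu_i$ exceed $\tau$, the exponent is at most $2\nu/\tau-1$. If exactly one does, it is at most $2(\nu-\tau)/\tau$. If neither does, it is $1$. Each of these is at most $T(\nu)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ip}]
The indicator equals $\frac1q\sum_\omega\omega^{\langle a,b\rangle-c}$, where $\omega$ ranges over the $q$-th roots of unity. The term $\omega=1$ contributes $\frac1q\E[\phi]$. For $\omega\ne1$, the matrix $(\omega^{\langle a,b\rangle})_{a,b}$ is the $n$-th Kronecker power of
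$\left(\begin{smallmatrix}1&1\\1&\omega\end{smallmatrix}\right)$.
This $2\times2$ matrix is non-singular and has Frobenius norm $2$, so its operator norm is less than $2$. Choose $\gamma>0$ so that the norm is at most $2^{1-\gamma}$ for each of the finitely many $\omega$ involved. The vectors $\phi'$ and $\phi''$ have Euclidean length at most $2^{n/2}$. Hence,
\[
\big|\E[\phi'(a)\phi''(b)\,\omega^{\langle a,b\rangle}]\big|\le4^{-n}\cdot2^n\cdot2^{(1-\gamma)n}=2^{-\gamma n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:monotone}]
Let $P$ be the polynomial of a factor $f$ from Theorem~\ref{theo:separation}. Expanding a decomposable and smooth circuit into complete subcircuits shows that it computes the polynomial of its factor. The sum of the five OBDD circuits therefore computes $2P$.

Now take a monotone circuit for $P$ with integer constants. Delete the nodes that compute the zero polynomial, and then those that are unreachable from the root. Since there are no cancellations, each remaining node $p$ has a monomial whose product with any monomial of $p$ is a monomial of $P$. Each monomial of $P$ contains exactly one indicator for each variable. So all monomials of $p$ mention the same variables, once each. These variables are $\vars(p)$, because every indicator below $p$ occurs in some monomial of $p$. It follows that the circuit is decomposable and smooth. It computes $f$, so Theorem~\ref{theo:separation}(b) applies.
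\end{proof}

\end{document}
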